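\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\Padv}{\Psi_{\mathrm{adv}}}
\newcommand{\Pran}{\Psi_{\mathrm{ran}}}

\title{\LARGE \bf Fundamental Limits of Minimizer Tracking\\ in Open Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely $n$ agents on a fixed graph of diameter $D$ can follow the minimizer of the sum of their functions while agents are replaced at a constant rate $\nu$. The functions are smooth and strongly convex with condition number $\kappa$, their minimizers lie in the unit ball, and an adversary chooses the function of each newcomer. Let $j=\nu D\sqrt\kappa$. For $j\ge1$, we give a method whose long-run mean squared error is $O(\min(\kappa,\kappa^3j^2/n^2))$ if the adversary also decides who leaves, and $O(\min(\kappa,\kappa^2j^2/n^2,\kappa j/n+\kappa^2j/n^2))$ if the departing agent is uniformly random. The method does not know $\nu$. It requires that newcomers know they are new and inherit the memory of their position. For large $\kappa$, and in a dimension that grows with the horizon, both bounds are optimal up to constants on graphs where two sets of $n/3$ agents lie at a distance of order $D$. This holds among all first-order methods, including randomized ones with unlimited messages. We also show that the $\kappa^{3/2}/n$ sensitivity bound of Hendrickx and Rabbat is attained by a single replacement when $n\ge\kappa\ge4$, but cannot be sustained: under random departures the minimizer moves by $O(\kappa/n)$ per replacement in the long run, whatever the newcomers bring.
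\end{abstract}

\section{Introduction}

In an open multi-agent system, the agents present at round $t$ hold functions $f_1^t,\dots,f_n^t:\R^d\to\R$ and would like to know
\begin{equation}\label{eq:prob}
x^*(t)=\arg\min_x f^t(x),\qquad f^t:=\frac1n\sum_{i=1}^nf_i^t .
\end{equation}
Each replacement of an agent removes one function and adds another, so no method converges. The relevant question is how small the distance to $x^*(t)$ can be kept.

The corresponding question is settled for closed systems. With condition number $\kappa$ and diameter $D$, halving the error takes of the order of $D\sqrt\kappa$ rounds in the worst case~\cite{scaman}. For open systems, Hendrickx and Rabbat~\cite{hr} proposed to let functions change arbitrarily, provided they remain smooth and strongly convex with minimizers in the unit ball. They proved that decentralized gradient descent then stays bounded, and that one replacement moves the minimizer by
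\begin{equation}\label{eq:hr}
O\big(\min(\sqrt\kappa,\ \kappa/\sqrt n,\ \kappa^{3/2}/n)\big).
\end{equation}
They left open whether \eqref{eq:hr} is tight in $n$, what is gained when changes are less frequent, and what better methods can achieve.

Later work has adapted dual averaging~\cite{hsieh}, ADMM~\cite{deplano} and gradient tracking~\cite{opengt,pushpull} to open networks, and has studied resource allocation under random replacements~\cite{rcd}. These are guarantees for particular methods. Limits that apply to all methods were obtained for average consensus in~\cite{limits}. In centralized time-varying optimization, Madden et al.~\cite{madden} show that an error of $\sqrt\kappa$ times the drift per step is unavoidable, and attain it by running Nesterov's method on a frozen objective. This does not settle the open problem, for two reasons. An objective cannot be frozen, since departing agents take their functions with them. Moreover, the drift is not given: it results from the replacements, and its worst value need not be sustainable.

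We let an adversary choose the arriving functions and consider two scenarios.

1.~With \emph{adversarial departures}, the adversary also selects who leaves. This is the setting of~\cite{hr} with a limit on the rate of changes.

2.~With \emph{random departures}, the agent that leaves is drawn uniformly. This is usual in the study of open systems~\cite{martin,limits}, and it is combined with adversarial arrivals in the theory of games with dynamic population~\cite{lst}.

We prove upper and lower bounds on the best time-averaged error in both scenarios, for every $n\ge2$ and every constant replacement rate (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bounds are achieved by one method, which knows neither the rate nor the scenario, and in which newcomers inherit the memory of their position and wait before contributing. The lower bounds hold for all randomized first-order methods, for large $\kappa$ and high dimension. They match up to constants on complete graphs, stars, paths, cycles and square grids, among others. Along the way we show that \eqref{eq:hr} is tight for $\kappa\ge4$ in dimension three (Corollary~\ref{cor:tight}), and that random departures impose a much smaller amortized sensitivity (Theorem~\ref{thm:move}).

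For an illustration, take a complete graph with one replacement per round and $n\ge\kappa^{3/2}$. Combining \eqref{eq:hr} with the contraction rate of gradient descent bounds its error by $O(\kappa^{5/2}/n)$. The optimal root-mean-square error is of order $\kappa^2/n$ with adversarial departures and $\kappa^{3/2}/n$ with random ones. On the same graph and at the same rate, beating the trivial error $\sqrt\kappa$ by a large factor is possible exactly when $n\gg\kappa^{3/2}$ in the first scenario, and when $n\gg\kappa^{3/4}$ in the second.

\section{Problem formulation and notation}

Norms are Euclidean, $B(0,R)$ is the closed ball of radius $R$ around the origin, and $[n]=\{1,\dots,n\}$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

\subsection{Objective functions}

We use the function class of~\cite{hr} throughout.

\begin{assumption}\label{ass:f}
Every local function is $\alpha$-strongly convex and $\beta$-smooth, has minimum value $0$, and has its minimizer in $B(0,1)$.
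\end{assumption}

We rescale so that $\beta=1$ and $\alpha=1/\kappa$. Smoothness then gives
\begin{equation}\label{eq:basic}
\begin{gathered}
f_i(0)\le\tfrac12,\qquad \norm{\nabla f_i(x)}\le\norm x+1,\\
\norm{\nabla f_i(x)}^2\le2f_i(x).
\end{gathered}
\end{equation}
If $x^*$ minimizes the average $f$ of $n$ such functions, then $f(x^*)+\frac\alpha2\norm{x^*}^2\le f(0)\le\frac12$. Hence
\begin{equation}\label{eq:loc}
\begin{gathered}
\norm{x^*}\le\sqrt\kappa,\qquad 0\le f(x^*)\le\tfrac12,\\
\frac1n\sum_i\norm{\nabla f_i(x^*)}^2\le1 .
\end{gathered}
\end{equation}

\subsection{Communication graph and replacements}

The agents occupy the $n\ge2$ vertices, or \emph{positions}, of a fixed connected undirected graph of diameter $D$. Let $V_+$ and $V_-$ be disjoint sets of $\lceil n/3\rceil$ positions whose distance $D_0$ is as large as possible. We have $1\le D_0\le D$, and $D\lesssim D_0$ for the graphs listed in the introduction.

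Rounds are numbered $t=0,1,\dots$. Given a rate $\nu>0$, replacement number $s\ge1$ takes place at the start of round $\lceil s/\nu\rceil$. It hits one position, where a newcomer takes over with its own function. As in~\cite{hr}, the memory of the position is kept.

An adversary chooses the initial functions. It chooses each later function knowing the whole past, including the position just hit. With adversarial departures it also chooses that position. With random departures the position is uniform on $[n]$ and independent of the past.

\subsection{Methods and tracking error}

In each round, every agent reads the messages that its neighbors sent in the previous round. It then makes at most $B$ adaptive queries for the value and gradient of its current function, announces an estimate $x_i^t$, and sends messages. Agents know the graph, $\kappa$, and whether they have just arrived. Memory, computation, messages and shared randomness are unrestricted. The budget $B$ may be any finite number that does not depend on the dimension $d$. We call such a procedure a \emph{first-order method}. Its error over $T$ rounds is
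\[
\mathcal E_T:=\frac1{nT}\sum_{t<T}\sum_{i\in[n]}\E\norm{x_i^t-x^*(t)}^2 .
\]

Our bounds involve two functions, defined for $j\ge1$ by
\begin{align*}
\Padv(j)&:=\min\Big(\kappa,\ \frac{\kappa^3j^2}{n^2}\Big),\\
\Pran(j)&:=\min\Big(\kappa,\ \frac{\kappa^2j^2}{n^2},\ \frac{\kappa j}n+\frac{\kappa^2j}{n^2}\Big).
\end{align*}
The symbol $\Psi$ stands for $\Padv$ under adversarial departures and for $\Pran$ under random ones. For $0<j<1$ we set $\Psi(j):=j\Psi(1)$. Both functions are nondecreasing, equal $\kappa$ for $j\ge n$, and satisfy
\begin{equation}\label{eq:psi}
\Psi(\lambda j)\le\lambda^2\Psi(j)\ \text{ for }\lambda\ge1,\qquad \Psi(n/2)\ge\kappa/4 .
\end{equation}

\section{Impact of repeated function changes}

By \eqref{eq:loc}, a typical present agent has a gradient of norm at most of order $1$ at the minimizer. A newcomer can have one of order $\sqrt\kappa$, which explains the term $\kappa^{3/2}/n$ in \eqref{eq:hr}. Such a newcomer raises the optimal value, however, and this value cannot exceed $1/2$. Only departures can lower it again, and random departures lower it slowly. This limits what the adversary can do in the long run.

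\begin{theorem}\label{thm:move}
Let $k\ge1$ be an integer, and let $t_0\le\dots\le t_Q$ be deterministic rounds with at most $k$ replacements in each interval $(t_r,t_{r+1}]$. In either scenario,
\[
\sum_{r<Q}\E\norm{x^*(t_{r+1})-x^*(t_r)}^2\le48\,Q\,\Psi(k)+8\kappa .
\]
\end{theorem}
\smallskip

For $k=1$ and random departures, the long-run root-mean-square displacement is thus $O(\min(\sqrt\kappa,\kappa/n))$. The optimal value serves as a potential, as in the analysis of follow-the-leader~\cite{kv}, and gradients are bounded by function values as in~\cite{sst}.

We first examine departures alone. Fix two rounds separated by at most $k$ replacements, and let $f=\frac1n\sum_if_i$ and $x$ be the objective and its minimizer at the earlier one. Let $S$ be the set of positions not hit in between, and set
\begin{equation}\label{eq:P}
P:=\frac1n\sum_{i\in S}f_i,\qquad g:=\nabla P(x).
\end{equation}

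\begin{lemma}\label{lem:dep}
We always have $\norm g\le2k\sqrt\kappa/n$. Under random departures,
\[
\E\norm g^2\le\frac k{n^2},\qquad \E[f(x)-P(x)]\le\frac k{2n}.
\]
\end{lemma}
\smallskip

\begin{proof}
The vectors $g_i=\nabla f_i(x)$ sum to zero, so $g=-\frac1n\sum_{i\notin S}g_i$. Each has norm at most $2\sqrt\kappa$, which proves the first claim.

For random departures, condition on the past up to the earlier round. A given position is hit with probability $\pi_1\le k/n$, and two given positions are both hit with some probability $\pi_2\ge0$. Since $\sum_{i\ne i'}g_i^\T g_{i'}=-\sum_i\norm{g_i}^2$, \eqref{eq:loc} gives
\[
\E\norm g^2=\frac{\pi_1-\pi_2}{n^2}\sum_i\norm{g_i}^2\le\frac k{n^2}.
\]
Likewise $\E[f(x)-P(x)]=\pi_1f(x)\le k/(2n)$.
\end{proof}
\smallskip

\begin{proof}[Proof of Theorem~\ref{thm:move}]
Each term is at most $4\kappa$, so we may assume $\Psi(k)<\kappa/4$. Then $k<n/2$ by \eqref{eq:psi}, and the minimum defining $\Psi(k)$ is not attained by its first term. Consider one interval, with the notation \eqref{eq:P}. Write the objective at its end as $f'=P+R$, where $R\ge0$ collects the newcomers. Let $x'$ minimize $f'$ and let $\Delta=x'-x$.

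The vector $\nabla f'(x)=g+\nabla R(x)$ has norm at most $4k\sqrt\kappa/n$. Strong convexity gives $\norm\Delta\le4\kappa^{3/2}k/n$. This is essentially the bound of~\cite{hr}, and it settles the adversarial case.

Suppose now that departures are random. Since $P$ is $\frac\alpha2$-strongly convex,
\begin{align*}
f'(x')&\ge P(x)+g^\T\Delta+\tfrac\alpha4\norm\Delta^2+R(x')\\
&\ge P(x)-2\kappa\norm g^2+\tfrac\alpha8\norm\Delta^2+R(x').
\end{align*}
Subtract $f(x)$, apply Lemma~\ref{lem:dep}, and sum over the $Q$ intervals. The optimal values telescope and lie in $[0,\frac12]$, so
\begin{equation}\label{eq:budget}
\sum\E\Big[\frac\alpha8\norm\Delta^2+R(x')\Big]\le\frac12+Q\Big(\frac k{2n}+\frac{2\kappa k}{n^2}\Big).
\end{equation}
If $\kappa k\ge n$, dropping $R(x')$ yields
\begin{align*}
\sum\E\norm\Delta^2&\le4\kappa+Q\Big(\frac{4\kappa k}n+\frac{16\kappa^2k}{n^2}\Big)\\
&\le4\kappa+20\,Q\,\Pran(k).
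\end{align*}

If $\kappa k<n$, then $\Pran(k)=\kappa^2k^2/n^2$, and \eqref{eq:budget} gives $\sum\E R(x')\le\frac12+\frac{5Qk}{2n}$. As $\nabla P(x')=-\nabla R(x')$, strong convexity of $P$ implies $\frac\alpha2\norm\Delta\le\norm{\nabla R(x')}+\norm g$. By Cauchy--Schwarz and \eqref{eq:basic}, $\norm{\nabla R(x')}^2\le\frac{2k}nR(x')$. Therefore
\begin{align*}
\sum\E\norm\Delta^2&\le8\kappa^2\Big(\frac{2k}n\Big(\frac12+\frac{5Qk}{2n}\Big)+\frac{Qk}{n^2}\Big)\\
&\le8\kappa+48\,Q\,\Pran(k).
\end{align*}
\end{proof}

\section{Stability and accuracy of a cohort method}

We now describe a method whose error is of the order of the displacement of the minimizer over $D\sqrt\kappa$ rounds. It runs Nesterov's method~\cite{nesterov} in epochs of $K=\lceil6\sqrt\kappa\rceil$ iterations. An agent that arrives during an epoch relays messages, but does not contribute its gradient until the next epoch. The objective can thus only decrease within an epoch. That acceleration tolerates such a decrease was used by Metelev et al.~\cite{metelev} for gossip with failing links, where the minimizer stays fixed. Here it moves.

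Epoch $r$ starts from a common estimate $\hat x_r$, which all agents announce until the epoch ends. Let $S_l$ be the set of positions not hit between iterations $0$ and $l$ of the epoch, so that $S_0=[n]$, and let $P_l=\frac1n\sum_{i\in S_l}f_i$. Starting from $x_0=z_0=\hat x_r$, and with $a_l=(l+2)/2$, the agents compute
\begin{equation}\label{eq:algo}
\begin{aligned}
y_l&=(1-1/a_l)x_l+z_l/a_l,\\
x_{l+1}&=y_l-\nabla P_l(y_l),\\
z_{l+1}&=z_l-a_l\nabla P_l(y_l),
\end{aligned}
\end{equation}
for $l=0,\dots,K-1$. They set $\hat x_{r+1}=x_K$ if $|S_{K-1}|\ge n/2$, and $\hat x_{r+1}=x_1$ otherwise.

In each iteration, all local gradients are evaluated in the same round. Their sum and the count $|S_l|$ are sent up a shortest-path tree and back down within $2D$ rounds. An epoch thus lasts $\tau=2DK\le14D\sqrt\kappa$ rounds. We call this the \emph{cohort method}.

\begin{theorem}\label{thm:upper}
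Let $\kappa\ge1$. The cohort method has the following properties in every dimension.

(i) Under any sequence of replacements, however frequent, $\norm{\hat x_r}\le6\sqrt\kappa$ implies $\norm{\hat x_{r+1}}\le6\sqrt\kappa$. An epoch without replacements at least halves the distance to the minimizer.

(ii) If $\hat x_0=0$, then in either scenario, for every rate $\nu$ and every adversary,
\[
\mathcal E_T\lesssim\Psi(\nu D\sqrt\kappa)+D\kappa^{3/2}/T .
\]
\end{theorem}

\subsection{Intermediate result on accelerated gradient descent}

\begin{proposition}\label{prop:epoch}
If $|S_{K-1}|\ge n/2$, then
\begin{equation}\label{eq:ep1}
\norm{x_K}\le\tfrac12\norm{x_0}+3\sqrt\kappa,
\end{equation}
and for every $u\in\R^d$,
\begin{equation}\label{eq:ep2}
\norm{x_K-u}\le\tfrac12\norm{x_0-u}+3\sqrt\kappa\sum_{l<K}\norm{\nabla P_l(u)}.
\end{equation}
\end{proposition}
\smallskip

\begin{proof}
Let $G=\nabla P_l(y_l)$. Since $P_l$ is convex and $1$-smooth, every point $w$ satisfies
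\[
P_l(x_{l+1})\le P_l(w)+G^\T(y_l-w)-\tfrac12\norm G^2 .
\]
Add the cases $w=x_l$ and $w=u$ with weights $a_l^2-a_l$ and $a_l$. This gives the standard inequality
\begin{multline}\label{eq:nest}
a_l^2P_l(x_{l+1})+\tfrac12\norm{z_{l+1}-u}^2\\
\le(a_l^2-a_l)P_l(x_l)+a_lP_l(u)+\tfrac12\norm{z_l-u}^2 .
\end{multline}
We have $a_0^2-a_0=0$, and $a_l^2-a_l\le a_{l-1}^2$ for $l\ge1$. With $a=a_{K-1}$ we also have $\sum_{l<K}a_l\le2a^2$ and $\sqrt{2\kappa}/a\le\frac12$.

Take first $u=0$. As $0\le P_l\le P_{l-1}$ and $P_l(0)\le\frac12$, summing \eqref{eq:nest} gives $a^2P_{K-1}(x_K)\le\frac12\norm{x_0}^2+a^2$. At least half of the functions remain, so $P_{K-1}(x)\ge\frac\alpha4(\norm x-1)^2$ whenever $\norm x\ge1$. Hence $\norm{x_K}\le1+\frac{\sqrt{2\kappa}}a\norm{x_0}+2\sqrt\kappa$, which implies \eqref{eq:ep1}.

For a general $u$, let $g_l=\nabla P_l(u)$ and
\[
h_l(x)=P_l(x)-P_l(u)-g_l^\T(x-u).
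\]
Each agent in $S_l$ contributes a nonnegative term to $h_l$, so $0\le h_l\le h_{l-1}$. By \eqref{eq:algo}, $a_lx_{l+1}-(a_l-1)x_l=z_{l+1}$. Thus \eqref{eq:nest} can be rewritten as
\begin{multline*}
a_l^2h_l(x_{l+1})+\tfrac12\norm{z_{l+1}-u}^2\le(a_l^2-a_l)h_l(x_l)\\
+\tfrac12\norm{z_l-u}^2-a_lg_l^\T(z_{l+1}-u).
\end{multline*}
Denote the left side by $\frac12\Phi_{l+1}^2$ with $\Phi_{l+1}\ge0$, and let $\Phi_0=\norm{x_0-u}$. Then $\Phi_{l+1}^2\le\Phi_l^2+2a\norm{g_l}\Phi_{l+1}$, and so $\Phi_{l+1}\le\Phi_l+2a\norm{g_l}$. Finally, $h_{K-1}(x_K)\ge\frac\alpha4\norm{x_K-u}^2$ gives $\norm{x_K-u}\le\frac{\sqrt{2\kappa}}a\Phi_K$, and \eqref{eq:ep2} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
(i) If $\hat x_{r+1}=x_K$, the ball is invariant by \eqref{eq:ep1}. Otherwise $\hat x_{r+1}=x_0-\nabla P_0(x_0)$. We have $\nabla P_0(x_0)^\T x_0\ge P_0(x_0)-\frac12+\frac\alpha2\norm{x_0}^2$ and $\norm{\nabla P_0(x_0)}^2\le2P_0(x_0)$. Hence $\norm{\hat x_{r+1}}^2\le(1-\alpha)\norm{x_0}^2+1\le36\kappa$. The last claim is \eqref{eq:ep2} with $u$ equal to the minimizer.

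(ii) Let $j=\nu D\sqrt\kappa$, $k=\lceil14j\rceil$ and $Q=\lceil T/\tau\rceil$. Each interval $(r\tau,(r+1)\tau]$ contains at most $k$ replacements. Call epoch $r$ \emph{active} if this interval contains at least one. The number $Q'$ of active epochs among the first $Q$ is deterministic and at most $Q\min(1,14j)$. By \eqref{eq:psi} and the definition of $\Psi$ on $(0,1)$,
\begin{equation}\label{eq:active}
Q'\Psi(k)\lesssim Q\Psi(j).
\end{equation}

Let $u_r=x^*(r\tau)$, $d_r=\norm{\hat x_r-u_r}$ and
\[
\zeta_r=\max\big(0,\ \norm{\hat x_{r+1}-u_r}-\tfrac12d_r\big).
\]
By (i), $\zeta_r$ vanishes in inactive epochs and never exceeds $7\sqrt\kappa$. We claim that $\E\zeta_r^2\lesssim\Psi(k)$. This is immediate if $\Psi(k)\ge\kappa/4$. Otherwise $k<n/2$, so \eqref{eq:ep2} applies with $u=u_r$. Lemma~\ref{lem:dep} then gives $\E\zeta_r^2\lesssim\kappa^3k^2/n^2=\Padv(k)$ in the first scenario, and $\E\zeta_r^2\lesssim\kappa^2k/n^2\le\Pran(k)$ in the second.

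From $d_{r+1}\le\frac12d_r+\zeta_r+\norm{u_{r+1}-u_r}$ we get
\[
d_{r+1}^2\le\tfrac12d_r^2+4\zeta_r^2+4\norm{u_{r+1}-u_r}^2 .
\]
Sum over $r$ and apply Theorem~\ref{thm:move}, merging each interval without replacements with a neighboring one. Since $d_0^2\le\kappa$, this yields $\sum_{r<Q}\E d_r^2\lesssim Q'\Psi(k)+\kappa$.

At round $r\tau+h$, with $0\le h<\tau$, the error is at most $d_r+\norm{x^*(r\tau+h)-u_r}$. For fixed $h$, apply Theorem~\ref{thm:move} in the same way to the rounds $0,h,\tau,\tau+h,\dots$. It gives
\[
\sum_{r<Q}\E\norm{x^*(r\tau+h)-u_r}^2\lesssim Q'\Psi(k)+\kappa .
\]
Summing over $h$ and using \eqref{eq:active}, we obtain $T\mathcal E_T\lesssim\tau(Q\Psi(j)+\kappa)\lesssim T\Psi(j)+\tau\kappa$.
\end{proof}

\section{Limits of all first-order methods}

A method could use many more queries than the cohort method, and could try to anticipate departures. The next theorem shows that this gains at most a constant factor when $D\lesssim D_0$.

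\begin{theorem}\label{thm:lower}
Let $\kappa\ge36^2$ and $\nu>0$, and fix either scenario. For every first-order method and every sufficiently large $T$, there are a dimension $d$ and an adversary, using only quadratic functions that satisfy Assumption~\ref{ass:f}, such that
\[
\mathcal E_T\gtrsim\Psi(\nu D_0\sqrt\kappa).
\]
This remains true if all agents know in advance which positions will be hit, and when.
\end{theorem}

The proof needs functions for which replacements move the minimizer far, along directions that take of the order of $D_0\sqrt\kappa$ rounds to discover. It also needs a way of repeating this indefinitely without choosing who leaves.

\subsection{A family of quadratic functions}

Let $m=2\lfloor\sqrt\kappa/36\rfloor$, so that $\sqrt\kappa/36\le m\le\sqrt\kappa/18$. The variable $x$ consists of a scalar $p$, scalars $q_1,\dots,q_N$ called \emph{ports}, and a number of vectors $z\in\R^{3m}$ called \emph{chains}. The last $m$ coordinates of a chain form its \emph{tail}. Let $v\in\R^{3m}$ have its first $m$ entries equal to $m^{-1/2}$ and the others equal to zero.

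Set $\sigma_i=\pm1$ for $i\in V_\pm$, and $\sigma_i=0$ otherwise. Let $C_i(z)$ be the sum of $(z_{l+1}-z_l)^2$ over even $l$ if $i\in V_+$, over odd $l$ if $i\in V_-$, and zero otherwise. Given $\epsilon>0$ with $N\epsilon^2\le1$, and $\omega\in(0,1]$, position $i$ holds
\begin{align}
f_i(x)={}&\frac\alpha2\norm{x-\sigma_ie_p}^2+\frac{|\sigma_i|}{16}\big(\sigma_ip+\epsilon\ones^\T q-1\big)^2\nonumber\\
&+\frac1{16}\sum_{\text{chains }z}C_i(z)+\frac\omega{16}\ell_i(x)^2,\label{eq:family}
\end{align}
where $e_p$ is the unit vector along $p$. Only the linear form $\ell_i$ will change over time, and it is of one of three kinds:
\begin{itemize}
\item $\ell_i=0$;
\item $\ell_i=q_a$, in which case the agent \emph{anchors} port $a$;
\item $\ell_i=q_a-v^\T z$, in which case it \emph{ties} chain $z$ to port $a$.
\end{itemize}
No chain will be tied to two different ports.

The second term in \eqref{eq:family} is a version of the pair of tilted quadratics in~\cite{hr}, and it pushes the ports away from zero. The third is Nesterov's chain~\cite{nesterov}, split between distant agents as in~\cite{as,scaman}. All terms vanish at $\sigma_ie_p$, and each of the last three has a Hessian of norm at most $1/4$. Assumption~\ref{ass:f} therefore holds whenever $\kappa\ge4$.

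\begin{lemma}\label{lem:resp}
Let $\eta=\omega/(8n)$. There is a function $\gamma$ with
\[
\tfrac12\min(k\eta,\alpha)\le\gamma(k)\le\min(k\eta,3\alpha)
\]
such that the following holds. Let $k_z$ be the number of agents tying chain $z$, let $n_a$ be the number anchoring port $a$, and set
\[
c_a=\alpha+n_a\eta+\sum_{z\text{ tied to }a}\gamma(k_z).
\]
At the minimizer of $\frac1n\sum_if_i$,
\begin{equation}\label{eq:port}
q_a\ge\frac{\epsilon}{c_a\big(12+\epsilon^2\sum_{a'}1/c_{a'}\big)},
\end{equation}
and the tail of a chain $z$ tied to port $a$ has norm at least
\begin{equation}\label{eq:tail}
\tfrac1{12}\min(\kappa k_z\eta,1)\,q_a .
\end{equation}
\end{lemma}
\smallskip

\begin{proof}
Let $\mu=|V_+|/(4n)\ge1/12$, and let $L$ be the Laplacian of the path on $3m$ vertices. Up to an additive constant, the average function is
\begin{multline*}
\frac\alpha2\norm x^2+\frac\mu2\big(p^2+(\epsilon\ones^\T q-1)^2\big)\\
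+\frac\mu4\sum_zz^\T Lz+\frac\eta2\sum_i\ell_i(x)^2 .
\end{multline*}
Let $w=(\alpha I+\frac\mu2L)^{-1}v$ and $\Lambda=v^\T w$. The projection of $v$ on the constant vectors is $\ones/(3\sqrt m)$. It has squared norm $1/3$, so $\kappa/3\le\Lambda\le\kappa$, and its tail has norm $1/3$. The nonzero eigenvalues of $\frac\mu2L$ are at least $\frac16\sin^2(\frac\pi{6m})\ge\frac1{54m^2}\ge\frac6\kappa$. The tail of $w$ therefore has norm at least $\kappa/3-\kappa/6=\kappa/6$.

For a chain tied to port $a$, optimality in $z$ reads $z=k_z\eta(q_a-v^\T z)w$. Its solution is
\begin{equation}\label{eq:z}
z=\gamma(k_z)\,q_aw,\qquad \gamma(k):=\frac{k\eta}{1+k\eta\Lambda}.
\end{equation}
This gives the bounds on $\gamma$ and \eqref{eq:tail}. Optimality in $q_a$ then reads $c_aq_a=\phi$, where $\phi=\mu\epsilon(1-\epsilon\ones^\T q)$. Hence $\phi=\epsilon/(\mu^{-1}+\epsilon^2\sum_a1/c_a)$, which gives \eqref{eq:port}.
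\end{proof}
\smallskip

The simplest case already answers the question of~\cite{hr} about \eqref{eq:hr}. The middle term of \eqref{eq:hr} is the geometric mean of the other two, so it does not affect the minimum.

\begin{corollary}\label{cor:tight}
For $\kappa\ge4$, $n\ge2$ and $d=3$, there are $n$ functions satisfying Assumption~\ref{ass:f} such that a suitable replacement of any one of them moves the minimizer by at least $\frac1{784}\min(\sqrt\kappa,\kappa^{3/2}/n)$.
\end{corollary}

\begin{proof}
Take $N=1$, $\omega=1$, $\epsilon^2=\alpha$, and one chain reduced to a single coordinate, with $v=1$ and $L=0$. Then \eqref{eq:port} and \eqref{eq:z} hold with $w=\Lambda=\kappa$. If all $\ell_i$ are zero, then $z=0$. Once one agent ties the chain, $c_1\le4\alpha$, so $q_1\ge\sqrt\kappa/49$ and $z\ge\frac12\min(\frac\kappa{8n},1)q_1$.
\end{proof}

\subsection{Hiding coordinates from randomized methods}

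Chains are hard for methods that stay in the span of the gradients they have seen. To cover all methods, we replace each coordinate by a randomly rotated block. Random rotations are a standard device~\cite{ws}, and the conditional law of a random matrix given some matrix-vector products is used for quadratics in~\cite{ser,chewi}.

Let $U_1,\dots,U_{d_0-1}$ be independent, uniformly distributed orthogonal matrices of size $M$. Set $O_1=I$, $O_{a+1}=U_aO_a$ and $u_a=O_ae_1$. The \emph{lift} of a quadratic $f(x)=\frac12x^\T Ax-h^\T x+f(0)$ on $\R^{d_0}$ is the following function of $X=(X_1,\dots,X_{d_0})\in(\R^M)^{d_0}$:
\[
\tilde f(X)=\frac12\sum_{a,b}A_{ab}X_a^\T O_aO_b^\T X_b-\sum_ah_au_a^\T X_a+f(0).
\]
Lifting commutes with averaging, and the Hessian of $\tilde f$ is orthogonally similar to $A\otimes I_M$. If $x^*$ minimizes $f$, then $\tilde x^*=(x_a^*u_a)_a$ minimizes $\tilde f$, with the same norm and the same value. Lifting thus preserves Assumption~\ref{ass:f}. The next result is proved in the Appendix.

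\begin{proposition}\label{prop:lift}
Let $f_i^t$, for $i\in[n]$ and $t<T$, be fixed quadratics on $\R^{d_0}$ satisfying Assumption~\ref{ass:f}. Suppose that integers $J_i^t\in[d_0]$ satisfy:

(a) $J_{i'}^{t+1}\ge J_i^t$ whenever $i'$ equals $i$ or is a neighbor of $i$;

(b) $\nabla f_i^t$ maps the span of the first $J_i^t$ coordinate vectors into itself.

If $M$ exceeds a number depending only on $d_0,n,T,B$, then every first-order method run on the lifted functions satisfies, for all $i$ and $t<T$,
\[
\E\norm{x_i^t-\tilde x^*(t)}^2\ge\frac12\sum_{a>J_i^t}x_a^*(t)^2 .
\]
The expectation includes the matrices $U_a$. The method may know all the unlifted functions.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $H=mD_0$, which is even, and $b=\min(\lceil\nu H/2\rceil,n)$. The adversary uses the functions \eqref{eq:family} and works in cycles. It reserves $b$ \emph{fresh} chains for each of the at most $T$ cycles. Unless stated otherwise, a newcomer receives the function of the agent it replaces.

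A cycle opens with an \emph{attack} of $b$ consecutive replacements. If the first occurs at round $t_0$, the last occurs by round $t_0+H/2$, because $(b-1)/\nu\le H/2$. The functions are then left unchanged through round $t_0+H-1$. The replacements that follow may be used for a \emph{repair}, after which the next replacement opens a new cycle.

\emph{Step 1: three strategies.} We show that, whatever the past, each attack has probability at least $1/24$ of being \emph{successful}. By this we mean that, after the attack, the tails of its fresh chains have total squared norm $\gtrsim\Psi(b)$ at the minimizer. We use two elementary facts. A given position is hit by one of $b\le n$ random replacements with probability at least $b/(2n)$. A random variable $k\in[0,b]$ with mean at least $b/12$ is at least $b/24$ with probability at least $1/24$.

\emph{Adversarial departures.} Take $N=1$, $\omega=1$, $\epsilon^2=\alpha$, and start with all $\ell_i=0$. Every attack hits the same $b$ positions, and its newcomers all tie one fresh chain to the port. All older ties disappear, so $c_1\le4\alpha$ and $q_1\ge\sqrt\kappa/49$. By \eqref{eq:tail}, the squared norm of the tail is $\gtrsim\kappa\min(\kappa b/n,1)^2=\Padv(b)$.

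\emph{Random departures, $n\ge\kappa$.} Old ties can no longer be removed at will, so we weaken them. Take $N=1$ and $\omega=\epsilon^2=\min(1,\alpha n/b)$, and start with all $\ell_i=0$. The newcomers of an attack again tie one fresh chain to the port. There are at most $n$ ties in total and $\omega\ge\alpha$, so $c_1\le\alpha+n\eta\le2\omega$. Hence $q_1\ge1/(25\sqrt\omega)$.

The number $k$ of distinct positions hit has mean at least $b/2$, and $\kappa k\eta\le1$. When $k\ge b/24$, \eqref{eq:tail} gives a squared norm
\[
\gtrsim\frac{\kappa^2b^2\omega}{n^2}=\min\Big(\frac{\kappa^2b^2}{n^2},\frac{\kappa b}n\Big)\ge\tfrac12\Pran(b).
\]

\emph{Random departures, $n<\kappa$.} Here we arrange that many agents each hold a port in place alone. Take $N=\lfloor n/2\rfloor$, $\omega=1$ and $\epsilon^2=\min(n^{-2},\alpha/b)$. At the start of every cycle each port is anchored by exactly one agent. Initially the other agents have $\ell_i=0$.

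There are at most $n-N\le2N$ ties at the start of a cycle. At least $N/2\ge n/6$ ports therefore carry at most three ties, and we call these ports \emph{light}. When a replacement of the attack hits the anchor of a light port, the newcomer \emph{releases} that port: it ties an unused fresh chain to it instead of anchoring it. The number $k\le b$ of released ports has mean at least $b/12$.

A released port has $\alpha\le c_a\le13\alpha$, and every other port has $c_a\ge1/(8n)$. Thus $\epsilon^2\sum_a1/c_a\le\epsilon^2(b\kappa+4n^2)\le5$, and \eqref{eq:port} gives $q_a\ge\kappa\epsilon/221$ for each released port. Moreover $\kappa\eta\ge1/8$. When $k\ge b/24$, the $k$ tails have total squared norm
\[
\gtrsim b\kappa^2\epsilon^2=\min\Big(\frac{\kappa^2b}{n^2},\kappa\Big)\ge\tfrac12\Pran(b).
\]
This strategy needs a repair. Whenever a replacement hits an agent that is not an anchor, the newcomer anchors a port that has no anchor, until none is left. Each replacement does so with probability at least $1/2$, so the repair uses at most $2b$ replacements on average.

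\emph{Step 2: the tails stay hidden.} Order the coordinates as follows: first $p$ and $q$, then the chains cycle by cycle, and within a cycle by their index along the chain. For the current cycle, let $E(l)$ be spanned by $p$, $q$, the chains of earlier cycles, and the first $l$ coordinates of each fresh chain. These coordinates form an initial segment, so assigning a space $E(l)$ to an agent defines its $J_i^t$.

Consider round $t=t_0+lD_0+l'$, with $0\le l<m$ and $0\le l'<D_0$. Let $V\in\{V_+,V_-\}$ be the set holding the terms $(z_{m+l+1}-z_{m+l})^2$. Assign $E(m+l+1)$ to the agents within distance $l'$ of $V$, and $E(m+l)$ to all others. From round $t_0+H$ until the next attack, assign $E(3m)$ to everyone. Before the first attack, assign the span of $p$ and $q$.

Condition (a) holds by construction. For (b), ties involve only chains of earlier cycles and the first $m$ coordinates of fresh chains. Agents in $V$ do not couple the indices $m+l+1$ and $m+l+2$. Agents in the opposite set are at distance at least $D_0>l'$ from $V$, and do not couple $m+l$ and $m+l+1$. The remaining agents have $C_i=0$. Hence (b) holds. Through round $t_0+H-1$, all assigned spaces lie in $E(2m)$, which excludes the tails of the fresh chains.

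Now lift all functions, with matrices $U_a$ drawn independently of the departures. Given the sequence of positions hit, the unlifted functions are fixed and Proposition~\ref{prop:lift} applies. After a successful attack, every agent thus has expected squared error $\gtrsim\Psi(b)$ in each of the rounds $t_0+H/2,\dots,t_0+H-1$.

\emph{Step 3: averaging over time.} A cycle uses at most $\nu H+1+2b\le2\nu H+3$ replacements on average. By Markov's inequality, with probability at least $47/48$ the first $Q$ cycles end by round $48Q(2H+3/\nu)+H+1$. Take the largest $Q$ for which this number is less than $T$. For large $T$ we have $Q\gtrsim T/(H+1/\nu)$. Each of these cycles is both successful and complete before round $T$ with probability at least $1/24-1/48$. Therefore
\[
\mathcal E_T\gtrsim\frac{QH}T\Psi(b)\gtrsim\min(1,\nu H)\,\Psi(b)\ge\Psi(\nu H/2).
\]
Since $H\ge D_0\sqrt\kappa/36$, \eqref{eq:psi} gives the claimed bound on average over the matrices $U_a$. It therefore holds for some fixed choice of them, which defines the adversary.
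\end{proof}

\section{Conclusion}

For large $\kappa$, in high dimension and on graphs with $D\lesssim D_0$, the best mean squared tracking error in the model of Section~II is of order $\Psi(\nu D\sqrt\kappa)$. It is governed by the number of replacements during the time that a closed system needs to halve its error, and by who decides on the departures. When that number is small compared with $n/\kappa$ and $n\ge\kappa$, random departures reduce the error by a factor of order $\kappa$, even though arrivals remain adversarial.

Several questions remain. Our bounds do not match on graphs such as bounded-degree expanders, where $D_0$ is much smaller than $D$. The lower bound uses a dimension that grows with the horizon, and an adversary that sees which agent leaves. The cohort method relies on a fixed spanning tree and on newcomers that know they are new. We do not know whether the same accuracy can be reached by gossip on a changing graph.

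\appendix

It remains to prove Proposition~\ref{prop:lift}. The idea is that $u_{J+1}=U_Ju_J$ can only be found by applying $U_J$ to a vector correlated with $u_J$, and that an agent with $J_i^t=J$ has no access to $U_J$.

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Call a product of $U_a$ or $U_a^\T$ with a known vector a \emph{probe} of $U_a$. Let $J=J_i^t$, and let $A$ and $h$ be the coefficients of $f_i^t$. By (b), $h_a=0$ for $a>J$, and $A_{ab}=A_{ba}=0$ for $a\le J<b$. For $a<b$ we have $O_bO_a^\T=U_{b-1}\cdots U_a$. A query to $\tilde f_i^t$ can therefore be answered with a number of probes bounded in terms of $d_0$, none of which is a probe of $U_J$. The whole run uses at most $k$ probes, where $k$ depends only on $d_0,n,T,B$. Let $M>k$.

Simulate the pairs $(i,t)$ in order of increasing $J_i^t$, and in order of increasing $t$ for equal values. By (a), each pair is simulated after all the pairs whose memory or messages it uses. Call \emph{stage $J$} the part of the simulation with $J_i^t=J$. Stage $J$ never probes $U_J$. Let $\mathcal T_J$ consist of the random seed of the method and of all probes and answers up to the end of stage $J$.

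Each probe reveals one relation $U_ay=y'$ about a single matrix. By induction on the probes, and by invariance of the uniform distribution, the matrices $U_a$ are independent given $\mathcal T_J$. Moreover, each $U_a$ is known on a subspace $W_a$ of dimension at most $k$, and is a uniformly random isometry from $W_a^\perp$ onto $(U_aW_a)^\perp$.

Let $\delta_J$ be the supremum of $(\E(y^\T u_a)^2)^{1/2}$ over all $a>J$ and all vectors $y$ that are determined by $\mathcal T_J$ and have norm at most $1$. For such a $y$ and for $J\le a<d_0$, write $y=y'+y''$ with $y'\in U_aW_a$ and $y''\perp U_aW_a$. Then
\[
y^\T u_{a+1}=(U_a^\T y')^\T u_a+(U_a^\T y'')^\T u_a .
\]
Given $\mathcal T_J$, the vector $U_a^\T y''$ is uniform on a sphere of radius at most $1$ in $W_a^\perp$. It is conditionally independent of $u_a$, which depends only on $U_1,\dots,U_{a-1}$. The second term thus has root mean square at most $(M-k)^{-1/2}$. In the first term, $U_a^\T y'$ lies in $W_a$, has norm at most $1$, and is determined by $\mathcal T_J$.

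Repeating this decomposition down to $a=J$ leaves a term bounded by the norm of the projection of $u_J$ on $W_J$. As stage $J$ does not probe $U_J$, this subspace is $\{0\}$ for $J=1$. For $J>1$ it has an orthonormal basis of at most $k$ vectors determined by $\mathcal T_{J-1}$. With the convention $\delta_0=0$, we conclude that
\[
\delta_J\le\sqrt k\,\delta_{J-1}+d_0(M-k)^{-1/2}.
\]
For $M$ large in terms of $k$ and $d_0$, we thus have $\delta_J^2\le\frac12$ for all $J<d_0$.

Finally, the estimate $X=x_i^t$ is determined by $\mathcal T_J$, where $J=J_i^t$. For $a>J$, let $y=X_a/\norm{X_a}$, with $y=0$ if $X_a=0$. Then
\[
\norm{X_a-x_a^*(t)u_a}^2\ge x_a^*(t)^2\big(1-(y^\T u_a)^2\big).
\]
Taking expectations and summing over $a>J$ proves the proposition.
\end{proof}

\end{document}
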